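# Recognizing TDI dijoin systems is hard

Claude

*Autonomous unpublished manuscript*

## Abstract

The dijoins of a digraph that avoid a prescribed set of null arcs define a $0$–$1$ covering system whose polyhedron is always integral. Edmonds and Giles conjectured that this system is always totally dual integral (TDI), and Schrijver gave a counterexample. We show that deciding whether it is TDI, given the digraph and the null arcs, is co-NP-hard, even for acyclic digraphs with three sinks. We also show that for every fixed $k\ge 2$ it is NP-complete to decide whether a $0$–$1$ weighted digraph with minimum dicut weight $k$ has a packing of $k$ dijoins. Finally, the existence of an integer dual optimum for one given objective is NP-hard to decide for explicitly listed integral covering systems with at most three ones in each row.

## 1 Introduction

A rational system $Ax\ge b$ is *totally dual integral* (*TDI*) if the dual of $\min\{w^\top x: Ax\ge b\}$ has an integer optimal solution whenever $w$ is integer and the minimum is finite. When $b$ is integer, this forces the polyhedron to be integral [12]. Ding, Feng and Zang [9] proved that recognizing TDI systems is co-NP-complete. Pap [20] proved the same for conic systems. Their polyhedra are trivially integral, so her theorem shows that the step from integrality to total dual integrality is hard in itself.

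The systems behind combinatorial min-max theorems are usually $0$–$1$ packing or covering systems with right-hand side one. For packing systems, integrality implies total dual integrality by the theory of perfect graphs (see [23]). For covering systems it does not, and a central example comes from dijoins.

Let $D=(V,A)$ be a digraph. If $\emptyset\ne U\subsetneq V$ and no arc enters $U$, then the set of arcs leaving $U$ is a *dicut*. A *dijoin* is an arc set that meets every dicut. Equivalently, adding the reverses of its arcs makes $D$ strongly connected. Let $N\subseteq A$ be a set of *null* arcs such that the remaining *active* arcs form a dijoin. The *dijoin system* of $(D,N)$ has one variable for each active arc and reads

$$x\ge 0,\qquad x(J)\ge 1\quad\text{for every dijoin } J\subseteq A\setminus N. \tag{1}$$

Give the active arcs nonnegative integer weights $w$, and give the null arcs weight zero. By the Lucchesi–Younger theorem [19] and blocking theory (see [23]), the polyhedron of (1) is integral, and the minimum of $w^\top x$ over it is the minimum weight $\tau(w)$ of a dicut. An integer dual solution is a *packing* of dijoins, that is, a family of dijoins that uses each arc $e$ at most $w(e)$ times. Hence (1) is TDI if and only if there is a packing of $\tau(w)$ dijoins for every $w$.

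Edmonds and Giles [12] conjectured that such a packing always exists. Schrijver [21] disproved this, and Cornuéjols and Guenin [5] found further counterexamples. The conjecture does hold in the following cases:

- acyclic digraphs in which every source reaches every sink [13, 22], in particular those with one sink;
- digraphs whose underlying graph is series-parallel [18] or chordal [7];
- weights with $\tau(w)=2$ whose support is a connected spanning subgraph [3].

We prove that, unless NP = co-NP, there is no good characterization of the cases in which it holds. This is true both for all weights at once and for a single weight function.

**Theorem 1.1.** *Given an acyclic digraph $D$ and a set $N$ of null arcs, it is co-NP-hard to decide whether the dijoin system of $(D,N)$ is TDI. This holds even if $D$ has three sinks, one of which is reachable from every vertex except the other two sinks.*

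**Theorem 1.2.** *Let $k\ge 2$ be fixed. Given an acyclic digraph with $0$–$1$ arc weights and minimum dicut weight $k$, it is NP-complete to decide whether there is a packing of $k$ dijoins.*

In these theorems the input is the digraph, and (1) may have exponentially many rows. For Theorem 1.1 this is probably unavoidable. If the $\tau=2$ conjecture of Cornuéjols, Guenin and Margot [6] is true, then an integral covering system is TDI exactly when its clutter has no intersecting minor. Abdi, Cornuéjols and Lee [1] showed that this can be tested in polynomial time when the rows are listed. We do not settle that explicit case. For a single objective, however, listing the rows does not help.

**Theorem 1.3.** *Given a $0$–$1$ matrix $M$ with at most three ones in each row such that $\{x\ge0: Mx\ge \mathbf 1\}$ is integral, and a vector $w$ with entries in $\{1,2\}$, it is NP-hard to decide whether the dual of $\min\{w^\top x: x\ge 0,\ Mx\ge\mathbf 1\}$ has an integer optimal solution.*

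We write $uv$ for an arc from $u$ to $v$, and $[k]$ for $\{1,\dots,k\}$. Arc sets may contain parallel copies of an arc, and $+$ denotes their disjoint union.

Packing was already known to be hard for some other implicitly given families, such as $T$-joins, through edge-colouring [16], and common bases of two matroids [4]. For the relation between dijoins and common bases see [2]. Our results have no bearing on Woodall's conjecture, which is the case $N=\emptyset$, $w=\mathbf 1$.

The obstruction in Claim 2.2 is of the same parity type as the examples in [5, 21], and we claim no novelty for it. Improving a partition two classes at a time, as we do in Section 2, is a classical method (see for instance [8]).

## 2 Proof of Theorem 1.1

*Proof.* Let $H$ be a loopless digraph with four distinct vertices $a,b,c,d$. A *linkage* is a pair of vertex-disjoint directed paths, one from $a$ to $c$ and one from $b$ to $d$. Fortune, Hopcroft and Wyllie [14] proved that deciding whether a linkage exists is NP-complete. We construct $(D,N)$ so that (1) is TDI if and only if $H$ has no linkage.

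Let $I=V(H)\setminus\{a,b,c,d\}$. We may assume that no arc of $H$ enters $a$ or $b$, that no arc of $H$ leaves $c$ or $d$, and that every vertex of $I$ is reachable from $\{a,b\}$.

We first define an auxiliary digraph $R$ on $V(H)\cup\{z,p,q\}$. Its *active* arcs are the arcs of $H$ together with

$$da,\quad cb,\quad zp,\quad zq,\quad pa,\quad pb,\quad qc,\quad qd.$$

It also has the four *free* arcs $ap,bp,cq,dq$. We call $pa,pb$ the *$p$-arcs* and $qc,qd$ the *$q$-arcs*. A set of active arcs is *spanning* if every vertex of $R$ can be reached from $z$ using these arcs and the free arcs.

The digraph $D$ has the vertices of $R$, two more vertices $t_p,t_q$, and a vertex $m_e$ for each $e\in A(H)\cup\{da,cb\}$. Its arcs are listed below. Each active arc of $D$ is given the name of the corresponding active arc of $R$.

| name in $R$ | active arcs of $D$ | null arcs of $D$ |
|---|---|---|
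| $e=uv\in A(H)\cup\{da,cb\}$ | $v\to m_e$ | $u\to m_e$, $m_e\to z$ |
| $zp$, $zq$ | $p\to z$, $q\to z$ | |
| $pa$, $pb$ | $a\to t_p$, $b\to t_p$ | $a\to p$, $b\to p$, $p\to t_p$ |
| $qc$, $qd$ | $c\to t_q$, $d\to t_q$ | $c\to q$, $d\to q$, $q\to t_q$ |

The digraph $D$ is acyclic and its sinks are $z,t_p,t_q$. Every vertex other than $t_p$ and $t_q$ reaches $z$. The construction and the notion of linkage are unchanged if we interchange $a$ with $b$ and, at the same time, $c$ with $d$. This is what "by symmetry" means below.

**Claim 2.1.** *A set $J$ of active arcs is a dijoin of $D$ if and only if it is spanning and contains a $p$-arc and a $q$-arc.*

*Proof.* Add the reverses of the arcs of $J$ to $D$. In the resulting digraph, $t_p$ reaches $z$ exactly when $J$ contains a $p$-arc, and similarly for $t_q$.

It remains to determine when $z$ reaches every vertex. This happens exactly when $z$ reaches all of $V(H)$, the set of sources of $D$. A path starting at $z$ can pass through $m_e$, where $e=uv$, only from $u$ to $v$, and it can do so exactly when $e\in J$. It can enter $t_p$ only from $p$, $a$ or $b$, and both $a$ and $b$ have an arc to $p$. It can leave $t_p$ only along a reversed $p$-arc of $J$. The same holds for $t_q$. Hence $z$ reaches the same vertices of $H$ as it does in $R$ using $J$ and the free arcs. □

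We begin with the smallest digraph that has a linkage. Let $H_0$ have only the vertices $a,b,c,d$ and the arcs $ac,bd$. For $H=H_0$ there are ten active arcs, and every dijoin of active arcs meets each of the seven pairs

$$\{zp,zq\},\ \{pa,da\},\ \{pb,cb\},\ \{qc,ac\},\ \{qd,bd\},\ \{qc,qd\},\ \{pa,pb\}. \tag{2}$$

Indeed, every spanning set meets the first five.

**Claim 2.2.** *Let $H=H_0$. The spanning sets that contain exactly one arc of each pair in (2) are*

$$\begin{aligned}
J_1&=\{zp,pa,cb,qd,ac\}, & J_2&=\{zq,pa,cb,qc,bd\},\\
J_3&=\{zp,pb,da,qc,bd\}, & J_4&=\{zq,pb,da,qd,ac\}.
\end{aligned}$$

*Each of them contains an even number of the three arcs $zp,pa,qc$.*

*Proof.* A set with one arc from each pair consists of $zp$ or $zq$, of $\{pa,cb\}$ or $\{pb,da\}$, and of $\{qc,bd\}$ or $\{qd,ac\}$. The permutation $(a\,c\,b\,d)(p\,q)$ is an automorphism of $R$, and it splits these eight sets into two orbits. One orbit is $\{J_1,\dots,J_4\}$, and $J_1$ is spanning. The other contains $\{zp,pa,cb,qc,bd\}$, with which $z$ reaches only $p$ and $a$. □

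**Claim 2.3.** *If $H$ has a linkage, then (1) is not TDI.*

*Proof.* First let $H=H_0$ and $w=\mathbf 1$. Each active arc lies in exactly two of $J_1,\dots,J_4$, so coefficient $1/2$ on each of them is a dual solution of value $2$. Two disjoint dijoins would split every pair in (2). They would therefore partition the ten arcs, and by Claim 2.2 each would contain an even number of $zp,pa,qc$. This is impossible.

For general $H$, call $\Phi\subseteq A(H)$ a *forest* if it consists of one arc entering each vertex of $I$ and has no directed cycle. Each vertex of $I\cup\{a,b\}$ is then reachable in $\Phi$ from exactly one of $a$ and $b$, which we call its *root* in $\Phi$.

Take a linkage, remove the last arcs $e^c,e^d$ of its two paths, and extend the rest to a forest $\Phi$. Put weight $2$ on $\Phi$, weight $1$ on $e^c$, $e^d$ and the eight active arcs outside $H$, and weight $0$ elsewhere. Every dijoin within the support contains $\Phi$. The tails of $e^c$ and $e^d$ have roots $a$ and $b$, so these arcs play the roles of $ac$ and $bd$ in $H_0$. Hence there is again a dual solution of value $2$, but no packing of two dijoins. □

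For the converse we use two theorems on disjoint arborescences.

- Edmonds [11]: a digraph has $k$ arc-disjoint spanning arborescences rooted at $z$ if at least $k$ arcs enter every nonempty vertex set that avoids $z$.
- Kamiyama, Katoh and Takizawa [17], in cut form: let $r_1,\dots,r_k$ be vertices, and let $W_i$ be the set of vertices reachable from $r_i$. Suppose that every vertex set $X$ is entered by at least $|\{i: r_i\notin X,\ W_i\cap X\ne\emptyset\}|$ arcs. Then there are $k$ arc-disjoint arborescences, the $i$th rooted at $r_i$ and spanning $W_i$.

**Claim 2.4.** *Let $\Phi_1,\Phi_2$ be disjoint forests, and let $v$ be reachable from $a$ in $\Phi_1+\Phi_2$. Then $\Phi_1+\Phi_2$ contains disjoint forests $\Phi',\Phi''$ such that the root of $v$ in $\Phi'$ is $a$.*

*Proof.* Let $W$ be the set of vertices reachable from $a$ in $\Phi_1+\Phi_2$. To the digraph $(I\cup\{a,b\},\Phi_1+\Phi_2)$ add a vertex $s$ and the arcs $sa,sb$. We apply the second theorem with $r_1=a$ and $r_2=s$.

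A set that needs one entering arc has one, by reachability. A set $X$ that needs two avoids $s$ and $a$ and meets $W$. If $b\notin X$, then both forests enter $X$. If $b\in X$, then $X$ is entered by $sb$ and by an arc of a path from $a$. So there are disjoint arborescences $Y_a$ and $Y_s$, spanning $W$ and all vertices respectively.

Let $\Phi'$ consist of $Y_a$ and the arcs of $\Phi_1$ with head in $I\setminus W$. Let $\Phi''$ consist of the arcs of $Y_s$ with head in $I\cap W$ and the arcs of $\Phi_2$ with head in $I\setminus W$. These sets are disjoint. No arc leaves $W$, so a directed cycle would lie entirely inside or entirely outside $W$, and neither set contains such a cycle. Thus both are forests. Since $v\in W$, its root in $\Phi'$ is $a$. □

Assume from now on that $H$ has no linkage. Let $w$ be a nonnegative integer weight function on the active arcs with $\tau=\tau(w)\ge1$. We have to find a packing of $\tau$ dijoins.

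Replace each active arc $e$ of $R$ by $w(e)$ copies, and each free arc by $\tau$ copies. A set of active arcs that meets every dijoin in (1) gives a feasible solution of (1), so its weight is at least $\tau$. By Claim 2.1 there are therefore at least $\tau$ $p$-arcs and at least $\tau$ $q$-arcs, and at least $\tau$ arcs enter every nonempty vertex set that avoids $z$.

By Edmonds' theorem the active copies can be partitioned into spanning sets $F_1,\dots,F_\tau$. Define the *score* of such a partition as the number of classes containing a $p$-arc plus the number of classes containing a $q$-arc. Choose a partition of maximum score.

For each $i$ fix a spanning arborescence $T_i$ rooted at $z$ that uses only $F_i$ and free arcs. The arcs of $T_i$ with head in $I$ form a forest $\Phi_i$. Let $e_i^c$ and $e_i^d$ be the arcs of $T_i$ entering $c$ and $d$.

**Claim 2.5.** *Every class contains a $p$-arc.*

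*Proof.* Suppose that $F_1$ has no $p$-arc. Then some class, say $F_2$, has at least two. A $p$-arc of $F_2$ outside $T_2$ could be moved to $F_1$, raising the score. Hence $pa,pb\in T_2$, and consequently $zp\in T_2$. Since $T_1$ has no $p$-arc, it contains $da$, $cb$, $zq$ and at least one $q$-arc.

We repartition $F_1+F_2$ into two spanning sets with a larger score. Put

$$Y=\{zq,qd,da,pb\}.$$

With the free arc $ap$, this set gives the path $z,q,d,a,p,b$. So $Y$ together with any forest and any active arc entering $c$ is a dijoin. Whenever we use $Y$, its first three arcs are taken from $T_1$.

*Case 1: $T_1$ has exactly one $q$-arc.* By symmetry let it be $qd$. Then $e_1^c$ is an arc of $H$. Since $cb\in T_1$, the tail of $e_1^c$ cannot have root $b$ in $\Phi_1$. Thus $\Phi_1+e_1^c$ contains a path $P_1$ from $a$ to $c$. Consider the disjoint sets

$$Y+\Phi_2+e_2^c\qquad\text{and}\qquad\{zp,pa,e_1^c,cb,e_2^d\}+\Phi_1,$$

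and add all remaining arcs of $F_1+F_2$ to the second. The first set is a dijoin. The second reaches $a$, then $c$ along $P_1$, then $b$ and $q$, and then all of $I$ and $d$. So both are spanning and both contain a $p$-arc.

The score rises unless $F_2$ had a $q$-arc and the second set has none. In that case $e_2^c=qc$ and $e_2^d$ is an arc of $H$. Let $v$ be the tail of $e_2^d$, and let $P_2$ be the path in $\Phi_2+e_2^d$ from the root of $v$ to $d$.

If $P_2$ starts at $b$, then it meets $P_1$ in a vertex of $I$, because there is no linkage. Hence, whether $P_2$ starts at $a$ or at $b$, the vertex $v$ is reachable from $a$ in $\Phi_1+\Phi_2$. Take $\Phi',\Phi''$ from Claim 2.4 and use instead the disjoint sets

$$Y+\Phi''+e_1^c\qquad\text{and}\qquad\{zp,pa,e_2^d,qc,cb\}+\Phi'.$$

The second reaches $a,d,q,c,b$ in this order, and then all of $I$. Both sets are dijoins, so the score rises.

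*Case 2: $T_1$ contains both $qc$ and $qd$.* The parent of $q$ in $T_2$ is $z$, $c$ or $d$, and by symmetry we may assume that it is $z$ or $d$. If it is $d$, then $e_2^d$ is an arc of $H$.

Suppose that the parent is $z$, or that it is $d$ and the tail of $e_2^d$ has root $a$ in $\Phi_2$. Take

$$Y+\Phi_1+e_2^c\qquad\text{and}\qquad\{zp,pa,e_2^d,qc,cb\}+\Phi_2,$$

where the arc written $qc$ is the copy in $T_1$. Add all remaining arcs to the second set. It reaches $a$, and it reaches $q$ either by the copy of $zq$ in $T_2$ or through $d$. It then reaches $c$, $b$ and everything else. Both sets are dijoins, so the score rises.

Otherwise $T_2$ contains a path from $b$ to $d$ inside $H$. Exchange $da\in F_1$ with $pa\in F_2$. The first class now reaches $a$ along $z,q,c,b,p,a$. The second reaches $b$ from $p$, then $d$, and then $a$. Both remain spanning and both contain a $p$-arc. No $q$-arc has moved, so again the score rises. □

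**Claim 2.6.** *Every class contains a $q$-arc.*

*Proof.* Suppose that $F_1$ has no $q$-arc and $F_2$ has at least two. As before, $qc,qd,zq\in T_2$. Both $e_1^c$ and $e_1^d$ are arcs of $H$.

We first show that $d$ is not a descendant of $c$ in $T_1$. Suppose that it is. Since $q$ has no child in $T_1$, we have $cb\in T_1$. So the tail of $e_1^c$ has root $a$ in $\Phi_1$, and $a$ is an ancestor of $c$. The tail of $e_1^d$ must then have root $b$, since otherwise the path from $z$ to $d$ would avoid $c$. But now $\Phi_1+e_1^c+e_1^d$ contains a linkage, a contradiction. By symmetry, $c$ is not a descendant of $d$ either.

By Claim 2.5, $F_2$ contains a $p$-arc, say $pb$. The path from $z$ to $a$ in $T_2$ uses at most one $q$-arc, and $a$ reaches $b$ through $p$. So there is a vertex $v\in\{c,d\}$ such that $z$ reaches both $a$ and $b$ using $F_2-qv$ and the free arcs.

Exchange $e_1^v\in F_1$ with $qv\in F_2$. The second class still reaches $a$ and $b$, hence $I$, and hence $v$ by $e_1^v$. The first class still reaches the other vertex of $\{c,d\}$, because that vertex is not a descendant of $v$ in $T_1$. From there it reaches $q$ and $v$. Both classes remain spanning and both contain a $q$-arc. No $p$-arc has moved, which contradicts the maximality of the score. □

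By Claims 2.1, 2.5 and 2.6, the sets $F_1,\dots,F_\tau$ give a packing of $\tau$ dijoins. Thus (1) is TDI when $H$ has no linkage. Together with Claim 2.3, this proves the theorem. □

## 3 Proof of Theorem 1.2

*Proof.* In a $0$–$1$ weighted digraph, call a colouring of the weight-one arcs with colours from $[k]$ *good* if every dicut contains all $k$ colours. A packing of $k$ dijoins exists if and only if a good colouring does. Goodness can be checked by $k$ strong connectivity tests, so the problem is in NP.

We reduce from the following problem: given a hypergraph whose edges have size at least $k$, can its nodes be coloured so that every edge contains all $k$ colours? For $k=2$ this is SET SPLITTING. For $k\ge3$, graph $k$-colourability reduces to it by adding $k-2$ new nodes to each edge. So it is NP-complete for every $k\ge2$ [15].

The digraph is assembled from three kinds of acyclic *modules*, each with a distinguished vertex $o$.

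A *comparator* is obtained from the digraph $D$ of Section 2, with $H=H_0$, by contracting the null arc $p\to t_p$ to a vertex $o$. Each of the active arcs $zq,pb,da,qd,ac$ is replaced by $k-1$ parallel copies. All active arcs get weight one and all null arcs get weight zero. The arc named $pa$ and the copies of $pb$ now enter $o$, and the arc named $zp$ leaves $o$. By the proof of Claim 2.1, a set of active arcs is a dijoin of the comparator if and only if it is spanning and contains a $q$-arc.

**Claim 3.1.** *In every good colouring of a comparator, $pa$ and $zp$ have the same colour, and this colour occurs on a copy of $pb$. Conversely, for any colours $i\neq j$ there is a good colouring in which $pa$ and $zp$ have colour $i$ and the copies of $pb$ have the colours $[k]\setminus\{j\}$.*

*Proof.* Counting copies, each pair in (2) has exactly $k$ arcs. Every colour class meets each of the first six pairs, so it has exactly one arc from each of them.

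If every class also had exactly one $p$-arc, then by Claim 2.2 every class would contain an even number of the three arcs $zp,pa,qc$, which is impossible. So some class has two $p$-arcs, namely $pa$ and a copy of $pb$. This class contains neither $da$ nor $cb$, so it can enter $\{p,a,b\}$ in $R$ only by $zp$.

For the converse, give colour $i$ to $\{zp,pa,pb,qc,bd\}$, colour $j$ to $\{zq,da,cb,qd,ac\}$, and each of the other $k-2$ colours to a copy of $J_4$. All these sets are spanning and contain a $q$-arc. □

A *copier* has the vertices $o,r,s_1,\dots,s_{k-1}$. It has an arc $ro$ and, for each $h\in[k-1]$, an arc $rs_h$ and $k-1$ parallel arcs $os_h$. All its arcs have weight one. Every dicut either consists of the $k$ arcs leaving $r$ or contains the $k$ arcs entering some $s_h$. So a colouring is good exactly when each of these $k$-element dicuts has $k$ different colours.

The *tester* of a hyperedge $K$ consists of $|K|$ parallel arcs of weight one from $o$ to a new vertex, one arc for each node of $K$.

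Take one tester for each hyperedge. For each incidence $v\in K$, take one copier and $k-1$ comparators. Identify the vertices $o$ of all these modules, and call the result $D'$.

To *join* an arc $uo$ to an arc $ou'$ means to set their weights to zero and add an arc $uu'$ of weight one. We obtain $D''$ from $D'$ by the following joins, in which no arc is used twice.

1. For each node $v$, list the comparators of all incidences of $v$ in some order. Join the arc $pa$ of each comparator, except the first, to the arc $zp$ of the preceding one.
2. For each incidence and each $h\in[k-1]$, join the copies of $pb$ in its $h$th comparator one-to-one to the arcs $os_h$ of its copier.
3. For each incidence $v\in K$, join the arc $ro$ of its copier to the arc of $v$ in the tester of $K$.

**Claim 3.2.** *The digraph $D''$ is acyclic and its minimum dicut weight is $k$. Its good colourings correspond to the colourings of $D'$ that are good on every module and give joined arcs the same colour.*

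*Proof.* The modules are acyclic and share only $o$, so $D'$ is acyclic. Each new arc $uu'$ is a shortcut of the path $u,o,u'$. Hence $D''$ is acyclic, and the same vertex sets define dicuts in $D'$ and in $D''$. A dicut contains at most one of $uo$ and $ou'$, and it contains $uu'$ exactly when it contains one of them. So corresponding dicuts have the same weight and the same colours.

Every dicut of $D'$ contains a dicut of some module. Conversely, the dicut of a module defined by a set $U$ is a dicut of $D'$: if $o\in U$, add all other modules to $U$, and otherwise add nothing. This proves the statement about colourings.

Each module has a good colouring on its own, so all dicuts have weight at least $k$. The arcs leaving $r$ in a copier form a dicut of weight exactly $k$. □

Suppose that $D''$ has a good colouring. By Claim 3.1 and the first kind of join, the arcs $pa$ and $zp$ of all comparators of a node $v$ have a common colour $\kappa(v)$. In each copier of $v$, this colour occurs among the arcs $os_h$ for every $h$. It therefore occurs on no arc $rs_h$, so it is the colour of $ro$. The testers now show that every hyperedge contains all colours under $\kappa$.

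Conversely, let $\kappa$ be a node colouring in which every hyperedge contains all colours. Consider an incidence $v\in K$, and let $j_1,\dots,j_{k-1}$ be the colours other than $\kappa(v)$. Colour the $h$th comparator by Claim 3.1 with $i=\kappa(v)$ and $j=j_h$. In the copier, give $ro$ the colour $\kappa(v)$, give $rs_h$ the colour $j_h$, and give the arcs $os_h$ the colours of the arcs joined to them. Give the arc of $v$ in the tester of $K$ the colour $\kappa(v)$. By Claim 3.2, this is a good colouring of $D''$. □

## 4 Proof of Theorem 1.3

*Proof.* We reduce from satisfiability of formulas whose clauses have two or three literals and in which each literal occurs at most twice. This problem is NP-complete [24]. The pattern of the reduction is that used for graph balancing in [10]; the additional requirement here is integrality. We describe the rows of $M$ as subsets of a weighted ground set.

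The ground set contains each literal with weight $2$ and each clause $K$ with weight $|K|-1$. For each occurrence of a literal $u$ in a clause $K$, add an element $f$ of weight $1$ and the rows $\{u,f\}$ and $\{K,f\}$. For each variable $u$, add elements $g_1,g_2,h_1,h_2$ of weight $1$ and the rows

$$\{u,g_1,h_1\},\quad\{u,g_2,h_2\},\quad\{\bar u,g_1,h_2\},\quad\{\bar u,g_2,h_1\}.$$

**Claim 4.1.** *The polyhedron $\{x\ge0: Mx\ge\mathbf 1\}$ is integral.*

*Proof.* Let $x$ be feasible; we may assume $x\le\mathbf 1$. It suffices to construct a random set that meets every row and contains each element $e$ with probability at most $x_e$.

Choose $\theta$ uniformly from $[0,1]$, and include each literal or clause $e$ with $x_e>\theta$. Include an occurrence element $f$ if its literal $u$ or its clause $K$ is missing. This has probability $1-\min(x_u,x_K)\le x_f$.

For a variable $u$ put $s=1-x_u$ and $s'=1-x_{\bar u}$. Interchanging $u$ with $\bar u$ and $h_1$ with $h_2$ if necessary, assume $s\le s'$. Then $x_{g_i}+x_{h_j}\ge s$ for all $i,j$. So we can write $s=\gamma+\eta$ with $0\le\gamma\le\min_i x_{g_i}$ and $0\le\eta\le\min_j x_{h_j}$.

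Both literals are missing with probability $s$. On this event, include $\{g_1,g_2\}$ with total probability $\gamma$ and $\{h_1,h_2\}$ with total probability $\eta$. Only $\bar u$ is missing with probability $s'-s$, and then we need one element from each of the disjoint pairs $\{g_1,h_2\}$ and $\{g_2,h_1\}$. Each pair has $x$-value at least $s'$, of which exactly $s$ has been used, so the remainder suffices. □

Let there be $n$ variables and $m$ occurrences. Coefficient $1/2$ on every row is a dual solution of value $m+2n$. The elements $f$, $g_1$ and $g_2$ together give a primal solution of the same value, so this value is optimal.

An integer dual solution has value $m+2n$ exactly when it uses one row for each occurrence and two rows for each variable. Two rows of a variable with different literals share an element of weight $1$. So the two chosen rows contain the same literal and exhaust its weight; call that literal false.

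A clause $K$ has weight $|K|-1$, so at least one of its occurrences uses the row containing the literal, and that literal is not false. Thus an integer optimum gives a satisfying assignment.

Conversely, given a satisfying assignment, take the two variable rows of each false literal. In each clause take the row $\{u,f\}$ for one true literal $u$, and the rows $\{K,f\}$ for the other occurrences. Each literal occurs at most twice, so this is a feasible integer dual solution of value $m+2n$. □

## References

[1] A. Abdi, G. Cornuéjols, D. Lee, *Intersecting restrictions in clutters*, Combinatorica **40** (2020), 605–623.

[2] A. Abdi, G. Cornuéjols, M. Zlatin, *On packing dijoins in digraphs and weighted digraphs*, SIAM J. Discrete Math. **37** (2023), 2417–2461.

[3] A. Abdi, M. Dalirrooyfard, M. Neuwohner, *Strong orientation of a connected graph for a crossing family*, preprint (2024).

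[4] K. Bérczi, T. Schwarcz, *Complexity of packing common bases in matroids*, Math. Program. **188** (2021), 1–18.

[5] G. Cornuéjols, B. Guenin, *On dijoins*, Discrete Math. **243** (2002), 213–216.

[6] G. Cornuéjols, B. Guenin, F. Margot, *The packing property*, Math. Program. **89** (2000), 113–126.

[7] G. Cornuéjols, S. Liu, R. Ravi, *Packing dijoins in weighted chordal digraphs*, preprint (2025).

[8] J. Davies, C. McDiarmid, *Disjoint common transversals and exchange structures*, J. London Math. Soc. **14** (1976), 55–62.

[9] G. Ding, L. Feng, W. Zang, *The complexity of recognizing linear systems with certain integrality properties*, Math. Program. **114** (2008), 321–334.

[10] T. Ebenlendr, M. Krčál, J. Sgall, *Graph balancing: a special case of scheduling unrelated parallel machines*, Algorithmica **68** (2014), 62–80.

[11] J. Edmonds, *Edge-disjoint branchings*, in: Combinatorial Algorithms (R. Rustin, ed.), Algorithmics Press, New York, 1973, 91–96.

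[12] J. Edmonds, R. Giles, *A min-max relation for submodular functions on graphs*, Ann. Discrete Math. **1** (1977), 185–204.

[13] P. Feofiloff, D. H. Younger, *Directed cut transversal packing for source-sink connected graphs*, Combinatorica **7** (1987), 255–263.

[14] S. Fortune, J. Hopcroft, J. Wyllie, *The directed subgraph homeomorphism problem*, Theoret. Comput. Sci. **10** (1980), 111–121.

[15] M. R. Garey, D. S. Johnson, *Computers and Intractability*, Freeman, San Francisco, 1979.

[16] I. Holyer, *The NP-completeness of edge-coloring*, SIAM J. Comput. **10** (1981), 718–720.

[17] N. Kamiyama, N. Katoh, A. Takizawa, *Arc-disjoint in-trees in directed graphs*, Combinatorica **29** (2009), 197–214.

[18] O. Lee, Y. Wakabayashi, *Note on a min-max conjecture of Woodall*, J. Graph Theory **38** (2001), 36–41.

[19] C. L. Lucchesi, D. H. Younger, *A minimax theorem for directed graphs*, J. London Math. Soc. **17** (1978), 369–374.

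[20] J. Pap, *Recognizing conic TDI systems is hard*, Egerváry Research Group Technical Report TR-2008-15 (2008).

[21] A. Schrijver, *A counterexample to a conjecture of Edmonds and Giles*, Discrete Math. **32** (1980), 213–214.

[22] A. Schrijver, *Min-max relations for directed graphs*, Ann. Discrete Math. **16** (1982), 261–280.

[23] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*, Springer, Berlin, 2003.

[24] C. A. Tovey, *A simplified NP-complete satisfiability problem*, Discrete Appl. Math. **8** (1984), 85–89.
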